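\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{rmk*}{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Sharp convergence of time coupled diffusion]{Sharp Convergence of Time Coupled Diffusion\\ without Regularity in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ points sampled from a closed $k$-dimensional manifold and observed through a sequence of embeddings. Marshall and Hirn showed that, if the induced metric varies smoothly, the product of the diffusion operators of bandwidth $\eps$ approximates heat flow, with an error bound which is at best $n^{-2/(k+6)}$. We prove that, up to logarithms, the error is at most $\eps+1/(n\eps^{k/2})$, with an additional term $1/(n^{3/2}\eps)$ when $k=1$. This gives the rate $n^{-2/(k+2)}$ in every dimension. No regularity in time is needed: the estimate holds for all times and for all sequences from a bounded family of embeddings, including sequences which depend on the sample. We show that every term is necessary, the last one because alternating between two metrics creates a ratchet drift. For smoothly varying metrics we also prove convergence of the transition probabilities and of the time coupled diffusion distance.
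\end{abstract}

\maketitle

\section{Introduction}
Graph Laplacian methods study a point cloud by running a random walk on it \cite{BN,CL}. They are justified by the fact that, for points sampled from a manifold, the walk approximates heat flow. If the same $n$ points are measured repeatedly, then each measurement has its own diffusion operator $\PP_i$. The time coupled diffusion maps of Marshall and Hirn \cite{MH} are built from the product
\[
\PP^{(\ell)}=\PP_\ell\PP_{\ell-1}\cdots\PP_1 .
\]
Their main theorem states that, for a smooth family of metrics $g(\tau)$ on a bounded time interval and a fixed smooth initial function, this product approximates the solution of $\partial_tu=\Delta_{g(t)}u$ with an error of order
\begin{equation}\label{eq:old}
\eps+n^{-1/2}\eps^{-k/4-1/2}.
\end{equation}
Here $\eps$ is both the bandwidth and the time step, and we read the dimension in their bound as the intrinsic dimension $k$. The bound tends to zero only if $n\eps^{k/2+1}\to\infty$, and its minimum has order $n^{-2/(k+6)}$.

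Estimate \eqref{eq:old} is obtained by adding the errors of $1/\eps$ steps. Since every step uses the same sample, these errors are not independent. Moreover, the matrices $\PP_i$ have in general no common stationary distribution, so neither spectral theory nor a common Dirichlet form is available. This leads to the question: how much of the sampling error really accumulates in a long product of different diffusion operators?

In this paper, we answer this question up to logarithmic factors. The worst case error is $\eps+\cR$, where
\begin{equation}\label{eq:rate}
\cR=\frac1{n\eps^{k/2}}\quad\text{if }k\ge2,\qquad
\cR=\frac1{n\eps^{1/2}}+\frac1{n^{3/2}\eps}\quad\text{if }k=1 .
\end{equation}
The choice $\eps=n^{-2/(k+2)}$ gives the rate $n^{-2/(k+2)}$ for every $k$. For $k\ge2$, convergence holds once the typical number of neighbors $n\eps^{k/2}$ exceeds a power of $\log n$, that is, within a logarithmic factor of the connectivity threshold. The metric may jump at every step, and the number of steps is unrestricted.

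\subsection{Related works}
In \cite{CL} Coifman and Lafon introduce the density invariant normalization used here, and in \cite{S} Singer obtains the one step estimate on which \eqref{eq:old} rests. The closest result we know after \cite{MH} is \cite{CW}, where Cheng and Wu bound the uniform error of the powers of a single transition matrix. They also obtain \eqref{eq:old} up to logarithms. Their hypotheses in space are weaker than ours, since they allow bounded initial data and a $C^3$ density.

Other results for a fixed metric concern the spectrum. In \cite{DWW} Dunson, Wu, and Wu reconstruct the heat kernel from eigenvectors. In \cite{GLV} Garc\'ia Trillos, Li, and Venkatraman obtain the rate $n^{-2/(k+4)}$ for eigenpairs of density weighted Laplacians; like them, we measure the consistency error in a norm of negative order. In \cite{AV} Armstrong and Venkatraman use homogenization to obtain optimal spectral rates for Poisson clouds in Euclidean domains. For evolving data, Banisch and Koltai \cite{BaK} and Tan, Jin, Zang, and Lin \cite{TJZL} study operators or energies averaged over time, rather than long products.

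A change of stationary distribution can have large effects. In \cite{HK} Huang and Kumagai construct a ballistic walk on $\Z$ among uniformly elliptic time-dependent conductances. The heat kernel bounds of Dembo, Huang, and Zheng \cite{DHZ} assume that the reversing measures increase in time. The drift behind the last term of \eqref{eq:rate} is a version of the flashing ratchet \cite{R}.

Our proof borrows two ideas. Induction on scales, with a symmetry cancelling the mean drift, goes back to the work of Bricmont and Kupiainen \cite{BK} and of Sznitman and Zeitouni \cite{SZ} on random environments. Estimating a constant coefficient model uniformly in its parameters, and then arguing deterministically, follows Otto and Weber \cite{OW} and Gerencs\'er and Hairer \cite{GH}.

\subsection{Organization}
Section \ref{sec:setup} describes the data model. Section \ref{sec:main} states and proves the main theorem, and Section \ref{sec:example} shows by example that it is sharp. Section \ref{sec:distance} treats the transition probabilities and the diffusion distance, and Section \ref{sec:conclusion} concludes. Two auxiliary lemmas are proved in the appendices.

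\section{Time coupled diffusion}\label{sec:setup}

\subsection{Notation}
Let $\M$ be a smooth, compact, connected manifold of dimension $k\ge1$ without boundary, and let $\mu$ be a probability measure on $\M$ with a smooth positive density. The points of $X=\{x_j\}_{j=1}^n$ are independent with law $\mu$. We write $\mu_n$ for their empirical measure and $\xi=\mu_n-\mu$. Integral kernels, adjoints, $L^1$ norms, and the bilinear pairing $\ip\phi\psi$ refer to $\mu$.

Fix a smooth reference embedding $\iota_0$. It determines the covariant derivative $\nabla$ and the distance $\dist(x,y)=|\iota_0(x)-\iota_0(y)|$. We put $\|\phi\|_{m,1}=\sum_{j\le m}\|\nabla^j\phi\|_{L^1}$. A family $\cI$ of smooth embeddings $\M\to\R^d$ is \emph{bounded} if it is bounded in every $C^m$ and $|\iota(x)-\iota(y)|\ge c\dist(x,y)$ for some $c>0$ and all $\iota\in\cI$. For example, a smooth family indexed by $[0,T]$ is bounded. Unless stated otherwise, the constants $c,C,n_0$ depend only on $\M$, $\mu$, and $\cI$.

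\subsection{Kernel construction}
Let $\iota_1,\iota_2,\ldots$ be any sequence in a bounded family $\cI$. Let $g_i$ be the metric induced by $\iota_i$, and $\Delta_i$ its Laplace--Beltrami operator. As in \cite{CL,MH}, set
\[
\mathbf K_i(x,y)=\exp\Big(-\frac{|\iota_i(x)-\iota_i(y)|^2}{4\eps}\Big),\quad
\mathbf q_i(y)=\sum_{z\in X}\mathbf K_i(y,z),\quad
\PP_i(x,y)=\frac{\mathbf K_i(x,y)/\mathbf q_i(y)}{\sum_{z\in X}\mathbf K_i(x,z)/\mathbf q_i(z)}
\]
for $x,y\in X$. We speak of the \emph{smooth case} if $g_i=g(i\eps)$ for a smooth family of metrics on $[0,T]$, with $T/\eps$ an integer. This is the setting of \cite{MH}. In that case $Z(x,\tau;y,\sigma)$ denotes the heat kernel of $\partial_\tau-\Delta_{g(\tau)}$, and $T_Z^{(t)}$ is the solution operator from time $0$ to time $t$.

\section{The heat flow for a sequence of metrics}\label{sec:main}
For an arbitrary sequence, the natural limit is the heat flow of the metric which equals $g_i$ during the $i$th time step.

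\begin{thm}\label{thm:main}
Let $n\ge n_0$ and $0<\eps\le1$. With probability at least $1-e^{-\frac12\log^2n}$, the inequality
\begin{equation}\label{eq:main}
\max_{x\in X}\big|\PP^{(\ell)}f(x)-e^{\eps\Delta_\ell}\cdots e^{\eps\Delta_1}f(x)\big|
\le\big(C\eps+(\log n)^C\cR\big)\|f\|_{C^{k+5}}
\end{equation}
holds simultaneously for all sequences in $\cI$, all $\ell\ge1$, and all $f\in C^{k+5}(\M)$. In the smooth case the same bound holds for $\PP^{(\lceil t/\eps\rceil)}f-T_Z^{(t)}f$, $0<t\le T$, with $C$ depending also on $g(\cdot)$.
\end{thm}

We expand the product in powers of $\xi$. The linear term is small because of the density normalization (Lemma \ref{lem:linear}). The other terms are estimated first for constant coefficients (Lemma \ref{lem:flat}) and then on $\M$ (Lemma \ref{lem:words}).

\subsection{The operators}
Put
\[
h=\sqrt\eps,\quad s=k+1,\quad\Lambda=\log^3n,\quad\eta=(nh^k)^{-1/2},\quad
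\delta=\begin{cases}\eta,&k\ge2,\\ \eta h^{-1/6},&k=1.\end{cases}
\]
We write $a\lesssim b$ for $a\le\Lambda^Cb$. \emph{The exponent $C$ never depends on the number of factors in a product.} We may assume that $h$ is below a small constant and that $\delta\le\Lambda^{-C_0}$ for a large constant $C_0$, since otherwise the right side of \eqref{eq:main} can be made to exceed $2\|f\|_\infty$. Then $h^{-k}\le n$ and $\cR\asymp\eta^2+\delta^3$.

Every point has a chart in which $\mu$ is Lebesgue measure: integrate the density in the first coordinate. Write $B_j=B(0,j\rho)\subset\R^k$ for a small fixed $\rho$. Choose finitely many such charts, defined on neighborhoods of $\overline{B_6}$, whose balls $B_1$ cover $\M$. Let $\gamma_\theta$ be the centered Gaussian density with covariance $\theta$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

For a kernel $K$ and a measure $\nu$, write $K\nu=\int K(\cdot,y)\,\nu(dy)$, a function $\psi$ being identified with $\psi\mu$. Define
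\[
P[K,\nu]\psi=\frac{K(\psi\nu/K\nu)}{K(\nu/K\nu)},\qquad
K_i(x,y)=h^{-k}\mathbf K_i(x,y)\,\chi\Big(\frac{\dist(x,y)}{h\log(1/h)}\Big),
\]
and
\[
P_i=P[K_i,\mu_n],\quad\bar P_i=P[K_i,\mu],\quad P_{j,i}=P_j\cdots P_{i+1},\quad G_{j,i}=\bar P_j\cdots\bar P_{i+1}.
\]
We also put $J_i\psi=K_i(\psi/K_i\mu)$. The next two lemmas are proved in Appendices \ref{app:pop} and \ref{app:noise}.

\begin{lem}\label{lem:pop}
For each $m\ge0$ the following hold, with constants depending also on $m$.
\begin{enumerate}
\item[(a)] If $A$ is $\bar P_i$, $\bar P_i^*$, or $J_i$, then $\|A\psi-\psi\|_{C^m}\le Ch^2\|\psi\|_{C^{m+2}}$ and $\|A\psi-\psi\|_{m,1}\le Ch^2\|\psi\|_{m+2,1}$. Moreover $\|(\bar P_i-I-h^2\Delta_i)\psi\|_\infty\le Ch^4\|\psi\|_{C^4}$, and likewise for the adjoints.
\item[(b)] If $h\le r=h\sqrt{j-i}\le1$, then $G=G_{j,i}$ satisfies
\[
\|G\psi\|_{C^m}\le C\|\psi\|_{C^m},\qquad|\nabla_{x,y}^mG(x,y)|\le Cr^{-k-m}e^{-\dist(x,y)/r}.
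\]
In each chart, for $x,y\in B_2$ and $\theta(y)=\frac2{j-i}\sum_{i<l\le j}g_l(y)^{-1}$,
\[
\big|\nabla_{x,y}^m\big(G(x,y)-\gamma_{r^2\theta(y)}(x-y)\big)\big|\le Cr^{1-k-m}.
\]
\item[(c)] For all $\ell$, the distance in $C^m$ from $G_{\ell,0}f$ to the constants is at most $Ce^{-c\ell\eps}\|f\|_{C^m}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:noise}
With probability at least $1-Cne^{-\log^2n}$,
\begin{equation}\label{eq:noise}
\Big|\int F\,d\xi\Big|\le\Lambda\eta\sum_{m=0}^sh^m\|\nabla^mF\|_{L^1}\quad\text{for all }F\in C^s .
\end{equation}
\end{lem}

We work on this event. There $K_i\mu_n\asymp1$, so the cutoff in $K_i$ changes $P_i$ by less than any fixed power of $h$. Without the cutoff, $P_i$ restricts to $\PP_i$ on $X$. Hence
\begin{equation}\label{eq:cut}
\max_X|\PP^{(\ell)}f-P_{\ell,0}f|\le C_mh^m\|f\|_\infty\qquad(\ell\le h^{-2},\ m\ge1).
\end{equation}

\subsection{Words}
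Write $P_i-\bar P_i=\sum_{q=1}^4E_i^{(q)}$. For $q\le3$, $E_i^{(q)}$ is the coefficient of $\lambda^q$ in the Taylor series of $P[K_i,\mu+\lambda\xi]$, and $E_i^{(4)}$ is the remainder. We call $E_i^{(q)}$ a \emph{letter} of degree $q$. Letters annihilate constants. A \emph{propagator} of scale $r=h\sqrt{j-i}\in[h,1]$ is the operator with kernel $G_{j,i}(x,y)\chi(\dist(x,y)/\Lambda r)$. The identity also counts as a propagator, of scale $h$. A \emph{word} is a product
\[
W=E_1G_1E_2\cdots G_{p-1}E_p,\qquad p\le p_*=\lceil10\log n\rceil,
\]
of letters and of propagators with scales $r_1,\ldots,r_{p-1}$. Its degree is the sum of the degrees of its letters. Its scale and weight are
\[
r(W)=\max(h,r_1,\ldots,r_{p-1}),\qquad w(W)=h^2\prod_a(h/r_a)^2 .
\]
The value $W\psi(x)$ depends on $\psi$ and $\xi$ only within distance $\Lambda^2r(W)$ of $x$.

For $h\le b\le1$ define
\[
|\psi|_b=\sum_{m=1}^sb^{m-1}\|\nabla^m\psi\|_\infty,\qquad[\phi]_b=\|\nabla\phi\|_{L^1}+b^{-1}\|\phi\|_{L^1}.
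\]
We write $|\psi|_{b,U}$ when the suprema are taken over $U$. Let $N_b(W)$ be the least constant such that
\[
|\ip\phi{W\psi}|\le N_b(W)[\phi]_b|\psi|_b\quad\text{for all }\phi,\psi .
\]
For $r\le b$ we have
\begin{equation}\label{eq:trivial}
|\psi|_r\le|\psi|_b,\qquad[\phi]_b\le[\phi]_r\le\tfrac br[\phi]_b,\qquad N_b(W)\le\tfrac brN_r(W).
\end{equation}
If $G\ne I$ has scale $r\le b$, then testing with $\phi=\nabla_x^mG(x,\cdot)$ gives
\begin{equation}\label{eq:join}
|GW\psi|_r\le Cr^{-2}N_b(W)|\psi|_b,\qquad N_r(W_1GW_2)\le Cr^{-2}N_r(W_1)N_r(W_2).
\end{equation}
Note that $w(W_1GW_2)=r^{-2}w(W_1)w(W_2)$. Our main task is to remove, or for $k=1$ to reduce, the factor $b/r$ in the last inequality of \eqref{eq:trivial}.

We next define the constant coefficient model, which is used only at scales up to $r_*=\Lambda^{-5}$. Let $\Theta_0$ be a compact convex set of positive definite matrices containing $2g(z)^{-1}$ for all charts, all $z\in B_6$, and all metrics $g$ induced by $\cI$. Let $\Theta$ be a small closed neighborhood of $\Theta_0$ among complex symmetric matrices, so that $\gamma_\theta$ is holomorphic in $\theta$ and has uniform Gaussian decay on a neighborhood of $\Theta$. Put
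\[
K_r^\theta(x,y)=\gamma_{r^2\theta}(x-y)\chi(|x-y|/\Lambda r),\qquad x,y\in\R^k .
\]
A \emph{flat word} is defined like a word, with propagators $I$ or $K_r^\theta$, where $(r/h)^2\in\mathbb N$, and with letters obtained from $P[K_h^\theta,dx+\lambda\xi]$ for a signed measure $\xi$ on $\R^k$. Each factor has its own parameter $\theta\in\Theta$. On $\R^k$, the function $F$ in \eqref{eq:noise} and all test functions $\phi$ have compact support.

Given a word $W$ and a point $z$ of a chart, let $W^z$ be the flat word with parameter $2g_i(z)^{-1}$ for a letter $E_i^{(q)}$, and with the parameter $\theta(z)$ of Lemma \ref{lem:pop}(b) for a propagator.

\begin{lem}\label{lem:letters}
Suppose that $\xi$ satisfies \eqref{eq:noise} up to a constant factor. Let $E$ be a letter of degree $q$, or a flat letter of degree $q$ with parameter in a small neighborhood of $\Theta$. Then
\[
h^{m-1}|\nabla^mE\psi(x)|\lesssim\eta^q|\psi|_{h,B(x,\Lambda h)},\qquad0\le m\le s .
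\]
If $h\le r_*$, $z\in B_2$, and $|x-z|\le\Lambda^3h$, then $E-E^z$ satisfies this bound with an additional factor $h$.
\end{lem}

\begin{proof}
Subtract $\psi(x)$ from $\psi$ and normalize, so that $|\nabla^m\psi|\lesssim h^{1-m}$ on $B(x,\Lambda h)$ for $0\le m\le s$. The kernel $K$ has range at most $\Lambda h$ and satisfies $|\nabla^mK|\le Ch^{-k-m}$. By \eqref{eq:noise}, if $h^m|\nabla^mF|\le1$ for $m\le s$, then $h^m|\nabla^mK(F\xi)|\lesssim\eta$ for $m\le s$.

Let $\nu=\mu+\lambda\xi$ with complex $|\lambda|\le\Lambda^{-C}/\eta$. Apply the last estimate with $F=1$, then with $F=1/K\nu$, and then with $F=\psi/K\nu$. The first two applications show that both denominators in $P[K,\nu]$ are close to their values at $\lambda=0$, and so are bounded away from zero. The third shows that $h^{m-1}\nabla^mP[K,\nu]\psi(x)$ is a holomorphic function of $\lambda$ of modulus $\lesssim1$. Cauchy's estimates for its Taylor coefficients and remainder give the first assertion.

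For the second, note that $P[K,\nu]$ is unchanged if $K$ is multiplied by a constant. After doing so, Taylor's formula gives $|\nabla^m(K-K^z)|\lesssim h\cdot h^{-k-m}$ on $B(z,2\Lambda^3h)$, where $K^z$ is the flat kernel. The preceding argument therefore applies to $K^z+\sigma(K-K^z)$ for complex $|\sigma|\le\Lambda^{-C}/h$. If this radius exceeds $2$, Cauchy's estimate in $\sigma$ supplies the factor $h$. Otherwise $1\lesssim h$, and the first assertion suffices.
\end{proof}

\subsection{Estimates for words}
Define $\delta_q(b)=\eta^q(b/h)^{q/6}$ if $k=1$ and $q\ge3$, and $\delta_q(b)=\eta^q$ otherwise. This is nondecreasing in $b$, and $\delta_q(b)\delta_{q'}(b)\le\delta_{q+q'}(b)$. Also $\delta_q(1)\le\delta^q$.

\begin{lem}\label{lem:flat}
Let $\xi$ be the periodic extension of the centered empirical measure of $n$ independent uniform points of $\R^k/\Z^k$. There is a constant $A_0$ such that, with probability at least $1-Cne^{-\log^2n}$, every flat word with $p$ letters and degree $q$ satisfies
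\[
N_b(W)\le\Lambda^{A_0(2p-1)}w(W)\delta_q(b),\qquad r(W)\le b\le r_* .
\]
\end{lem}

\begin{proof}
Assume \eqref{eq:noise} and argue by induction on $p$. No implicit constant below depends on $A_0$. Put $r=r(W)$. We first note that
\begin{equation}\label{eq:seed}
N_r(W)\le\sM:=\Lambda^{A_0(2p-2)+C}w(W)\delta_q(r).
\end{equation}
If all propagators are identities, this follows by iterating Lemma \ref{lem:letters}, provided $A_0$ is large. Otherwise write $W=W_1GW_2$ with $G\ne I$ of scale $r$, and use \eqref{eq:join} and the induction hypothesis. It now suffices to prove
\begin{equation}\label{eq:upgrade}
N_b(W)\lesssim\sM\,(b/r)^{1/2}\ \text{ if $k=1$ and $q\ge3$},\qquad N_b(W)\lesssim\sM\ \text{ otherwise},
\end{equation}
since the spare factor $\Lambda^{A_0}$ absorbs the logarithmic losses.

\emph{Step 1: reduction to the drift.} Let $(\chi_y^r)_{y\in r\Z^k}$ be a smooth partition of unity obtained by dilating and translating one compactly supported function. On $\supp\chi_y^r$, the function $W\psi$ is unchanged if we subtract $\psi(y)$ from $\psi$ and cut off at distance $2\Lambda^2r$ from $y$. Since $\sum_y[\chi_y^r\phi]_r\le C[\phi]_r$, every flat word of scale at most $r$ satisfies
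\begin{equation}\label{eq:local}
|\ip\phi{W\psi}|\lesssim N_r(W)[\phi]_r|\psi|_{r,U},\qquad U=\supp\phi+B(0,3\Lambda^2r).
\end{equation}
Let $D=W\mathrm{id}$ be the vector obtained by applying $W$ to the coordinate functions. If $\psi_y$ is the affine Taylor polynomial of $\psi$ at $y$, then
\[
\ip\phi{W\psi}=\sum_y\ip{\chi_y^r\phi}{W(\psi-\psi_y)}+\ip{\phi'}D,\qquad\phi'=\phi\sum_y\chi_y^r\,\nabla\psi(y).
\]
We have $|\psi-\psi_y|_{r,B(y,4\Lambda^2r)}\lesssim(r/b)|\psi|_b$. By \eqref{eq:local} and \eqref{eq:trivial}, the first sum is therefore $\lesssim\sM[\phi]_b|\psi|_b$. Also $[\phi']_b\le C[\phi]_b|\psi|_b$. It remains to bound $\ip\phi D$ in terms of $[\phi]_b$.

Let $j_r$ be an even mollifier supported in $B(0,r)$, and put $\bar D=j_r*D$. By \eqref{eq:local},
\[
|\ip\phi{D-\bar D}|\lesssim\sM\|\nabla\phi\|_{L^1},\qquad\|\bar D\|_\infty\le H:=\Lambda^C\sM/r .
\]
We will show that every dyadic cube $Q$ of side $a\in(r/2,r_*]$ satisfies
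\begin{equation}\label{eq:cubes}
\Big|\frac1{|Q|}\int_Q\bar D\Big|\lesssim H(r/a)^\alpha,
\end{equation}
where $\alpha=1$ if $k=1$ and $q\le2$, and $\alpha=k/2$ otherwise. Grant this, and let $\phi_a$ be obtained by averaging $\phi$ over the dyadic cubes of side $a$. Then $\|\phi-\phi_a\|_{L^1}\le Ca\|\nabla\phi\|_{L^1}$ and $\|\phi_a\|_{L^1}\le b[\phi]_b$. Telescoping over dyadic $a\in(r/2,b]$ yields
\[
|\ip\phi{\bar D}|\lesssim H[\phi]_b\sum_aa(r/a)^\alpha\lesssim\sM[\phi]_b\max\{1,(b/r)^{1-\alpha}\},
\]
which proves \eqref{eq:upgrade}.

\emph{Step 2: proof of \eqref{eq:cubes} with $\alpha=k/2$.} We need flat letters to be defined for every point configuration. Write $P[K,\nu]\psi(x)-\psi(x)$ with $\psi(y)-\psi(x)$ in the numerator, and replace any denominator of modulus less than $1/2$ by $1$. This changes nothing under \eqref{eq:noise}. It preserves locality, the annihilation of constants, and equivariance under translations and point reflections.

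Replace the sample for the moment by a Poisson process of intensity $n$, with mass $1/n$ at each point. Reflecting the process about $x$ preserves its law and changes the sign of $\bar D(x)$. Thus
\[
\tilde D(x)=\bar D(x)\mathbf 1_{\{|\bar D(x)|\le H\}}
\]
has mean zero, is bounded by $H$, and depends only on the points in $B(x,2\Lambda^2r)$. For $a\le10\Lambda^2r$, \eqref{eq:cubes} is trivial. Otherwise divide $Q$ into equal cubes of side between $5\Lambda^2r$ and $10\Lambda^2r$, and sort them into $2^k$ classes of pairwise nonadjacent cubes. Within a class the integrals of $\tilde D$ are independent. By Hoeffding's inequality, the average of $\tilde D$ over $Q$ has modulus at most $\Lambda H(\Lambda^2r/a)^{k/2}$, except with probability $Ce^{-c\Lambda^2}$. Conditioning on there being exactly $n$ points multiplies this probability by at most $C\sqrt n$.

There are at most $n^{Cp_*}$ choices of degrees, scales, and cubes modulo $\Z^k$. An $e^{-\Lambda}$-net of $\Theta^{2p-1}$ needs at most $e^{Cp_*\Lambda}$ points. Since $p_*\Lambda=o(\Lambda^2)$, the estimate holds for all these choices, except with probability $e^{-c\Lambda^2}$. The numbers $H$ are deterministic, so this event can be imposed before the induction begins. During the induction $\tilde D=\bar D$, which proves \eqref{eq:cubes} on the net.

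Finally, by Lemma \ref{lem:letters}, $\bar D(x)$ is holomorphic and bounded by $\Lambda^{Cp}$ when each parameter ranges over a fixed neighborhood of $\Theta$. Passing from the net to an arbitrary parameter thus costs at most $\Lambda^{Cp}e^{-\Lambda}$. This is smaller than $H(r/a)^\alpha$, which is at least $n^{-Cp_*}$.

\emph{Step 3: the case $k=1$, $q\le2$.} Here the lemma holds for every signed measure on $\R$ which satisfies \eqref{eq:noise} up to a constant factor. We prove this first for $q=1$ and then for $q=2$. Thus \eqref{eq:seed} and Step 1 are available for all such measures.

Let $\xi'$ be compactly supported. By translation invariance, $\int_\R\bar D[\xi']$ is a multiple of $\xi'(\R)$ if $q=1$, and has the form $\iint\Phi(y-y')\,\xi'(dy)\,\xi'(dy')$ if $q=2$. Both expressions are unchanged when $\xi'$ is reflected; for the second, exchange $y$ and $y'$. But reflection changes the sign of the total drift. Hence $\int_\R\bar D[\xi']=0$.

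Now take $\xi'=\chi_Q\xi$, where $\chi_Q$ equals $1$ on $Q$, is smooth at scale $r$, and vanishes at distance $r$ from $Q$. This measure satisfies \eqref{eq:noise} up to a constant factor, so $|\bar D[\xi']|\lesssim H$. By locality, $\bar D[\xi']=\mathbf 1_Q\bar D[\xi]$ except within distance $3\Lambda^2r$ of the endpoints of $Q$. Therefore $|\int_Q\bar D[\xi]|\lesssim Hr$, which is \eqref{eq:cubes} with $\alpha=1$.
\end{proof}

For each chart, keep the sample points which lie in $B_6$, and replace each of the others by an independent uniform point of $(\R^k/\Z^k)\setminus B_6$. The result is a uniform sample of the torus, whose centered empirical measure agrees with $\xi$ on $B_6$. From now on we assume that the conclusion of Lemma \ref{lem:flat} holds for all these samples, in addition to \eqref{eq:noise}. This event has the probability required in Theorem \ref{thm:main}, and it does not refer to the sequence $(\iota_i)$ or to $f$. The rest of the proof is deterministic.

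\begin{lem}\label{lem:words}
There is a constant $A$ such that every word with $p$ letters and degree $q$ satisfies
\begin{equation}\label{eq:words}
N_b(W)\le\Lambda^{A(2p-1)}w(W)\delta_q(b),\qquad r(W)\le b\le1 .
\end{equation}
\end{lem}

\begin{proof}
We prove by induction on $p$ both \eqref{eq:words} and the following statement in each chart. If $r(W)\le b\le r_*$, $|z|\le2\rho-p/\Lambda$, and $\supp\phi\subset B(z,\Lambda^3b)$, then
\begin{equation}\label{eq:freeze}
|\ip\phi{(W-W^z)\psi}|\le b\,\Lambda^{A(2p-1)}w(W)\delta_q(b)[\phi]_b|\psi|_b .
\end{equation}
To apply a flat word to $\psi$, subtract a constant and cut off outside $B_3$; this increases $|\psi|_b$ by at most a constant factor. Let $A\ge A_0$, $r=r(W)$, and $\sM=\Lambda^{A(2p-2)+A_0}w(W)\delta_q(b)$. No implicit constant below depends on $A$.

\emph{Step 1: the scale $r$.} As in \eqref{eq:seed}, $N_r(W)\lesssim\sM$. We claim that if $r\le r_*$, $|y|\le2\rho-(p-\frac12)/\Lambda$, and $\supp\phi\subset B(y,Cr)$, then
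\begin{equation}\label{eq:freeze0}
|\ip\phi{(W-W^y)\psi}|\lesssim r\sM[\phi]_r|\psi|_r .
\end{equation}
If all propagators are identities, replace the letters one at a time and use Lemma \ref{lem:letters}. Otherwise write $W=W_1GW_2$ with $G\neq I$ of scale $r$. Then
\[
W-W^y=(W_1-W_1^y)GW_2+W_1^y(G-G^y)W_2+W_1^yG^y(W_2-W_2^y).
\]
For the first term use \eqref{eq:freeze} for $W_1$, together with \eqref{eq:join} and \eqref{eq:words} for $W_2$. For the other two use Lemma \ref{lem:flat} and \eqref{eq:local} for $W_1^y$. We then need only the derivatives of its argument at points $x\in B(y,4\Lambda^2r)$. In the second term, Lemma \ref{lem:pop}(b) gives $[\nabla_x^m(G-G^y)(x,\cdot)]_r\lesssim r\cdot r^{-m-1}$, and we apply \eqref{eq:words} to $W_2$. In the third, $\nabla_x^mG^y(x,\cdot)$ is supported in $B(y,\Lambda^3r)$, and we apply \eqref{eq:freeze} to $W_2$. Each term thus obeys the product bound of \eqref{eq:join} with an additional factor $r$, which proves \eqref{eq:freeze0}.

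\emph{Step 2: the scales $b\le r_*$.} The parameters of $W^y$ are Lipschitz functions of $y$ with values in $\Theta_0$. Lemma \ref{lem:flat} and Cauchy's estimate in each of the at most $2p_*$ parameters give
\begin{equation}\label{eq:lip}
N_a(W^y-W^{y'})\lesssim|y-y'|\,\sM,\qquad r\le a\le b .
\end{equation}
For $\phi$ as in \eqref{eq:freeze}, put $I_a=\sum_{y\in a\Z^k}\ip{\chi_y^a\phi}{W^y\psi}$. Only centers $y$ within $2\Lambda^3b\le1/(2\Lambda)$ of $z$ contribute. By \eqref{eq:freeze0},
\[
|\ip\phi{W\psi}-I_r|\lesssim r\sM[\phi]_r|\psi|_b .
\]
For $r\le a\le b/2$, \eqref{eq:lip} gives
\[
|I_a-I_{2a}|\le\sum_{y,y'}|\ip{\chi_y^a\chi_{y'}^{2a}\phi}{(W^y-W^{y'})\psi}|\lesssim a\sM[\phi]_a|\psi|_b .
\]
Similarly $|I_a-\ip\phi{W^z\psi}|\lesssim a\sM[\phi]_a|\psi|_b$ when $b/2<a\le b$. Sum over $a=r,2r,4r,\ldots$ and use $a[\phi]_a\le b[\phi]_b$. This gives
\[
|\ip\phi{(W-W^z)\psi}|\lesssim b\sM[\phi]_b|\psi|_b .
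\]
Now decompose an arbitrary $\phi$ by a partition of unity at scale $b$, subordinate to the balls $B_1$. The last estimate and Lemma \ref{lem:flat} give $N_b(W)\lesssim\sM$.

\emph{Step 3: the scales $b>r_*$.} Apply \eqref{eq:trivial} from the scale $\max(r,r_*)$, losing at most $\Lambda^5$. All losses in the three steps are fixed powers of $\Lambda$, so the induction closes if $A-A_0$ is large.
\end{proof}

Let $G$ be the identity, a propagator, or an untruncated $G_{j,i}$, of scale $r'\le1$. We claim that
\begin{equation}\label{eq:point}
\|GW\psi\|_\infty\le\Lambda^{Cp}\delta_q(1)\,\frac{w(W)}{r'}\,|\psi|_1 .
\end{equation}
If $G\ne I$, use \eqref{eq:words} with $b=1$ and $\phi=G(x,\cdot)$. If $G=I$ and all propagators of $W$ are identities, iterate Lemma \ref{lem:letters}. In the remaining case $W=E_1\cdots E_aG'W'$ with $G'\ne I$ of some scale $r$. Then $|G'W'\psi|_h\le Cr^{-2}N_1(W')|\psi|_1$ by \eqref{eq:join}. Apply Lemma \ref{lem:letters} to $E_a,\ldots,E_1$, and note that $hr^{-2}w(W')=w(W)/h$.

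For the terms of degree one we need a better estimate.

\begin{lem}\label{lem:linear}
For $\ell\le h^{-2}$ we have $\big\|\sum_{i=1}^\ell G_{\ell,i}E_i^{(1)}G_{i-1,0}f\big\|_\infty\lesssim\eta h\|f\|_{C^{k+5}}$.
\end{lem}

\begin{proof}
We suppress the index $i$. Differentiating $P[K,\mu+\lambda\xi]$ at $\lambda=0$ gives
\[
E^{(1)}\psi(x)=\int\bar P(x,y)\big(\psi(y)-\bar P\psi(x)\big)\,\zeta(dy),\qquad\zeta=\xi-\frac{K\xi}{K\mu}\,\mu .
\]
Since $K$ is symmetric, $\ip\phi{E^{(1)}\psi}=\int F\,d\zeta=\int(I-J)F\,d\xi$, where
\[
F(y)=\int\bar P(x,y)(\phi(x)-\phi(y))(\psi(y)-\psi(x))\,\mu(dx)
+\big[\phi(\psi\bar P^*1-\bar P^*\psi)+\bar P^*(\phi(\psi-\bar P\psi))\big](y).
\]
In the integral substitute $x=y+hw$ in a chart, as in Appendix \ref{app:pop}. Each of the two differences gives a factor $h$ at the cost of one derivative. Lemma \ref{lem:pop}(a) handles the bracket. Thus $\|F\|_{m,1}\le Ch^2\|\phi\|_{m+1,1}\|\psi\|_{C^{m+2}}$, and
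\[
\|(I-J)F\|_{m,1}\le Ch^4\|\phi\|_{m+3,1}\|\psi\|_{C^{m+4}} .
\]
Take $\phi=G_{\ell,i}(x,\cdot)$ and $\psi=G_{i-1,0}f$. By \eqref{eq:noise} and Lemma \ref{lem:pop}(b), the $i$th term is $\lesssim\eta h(\ell-i)^{-3/2}\|f\|_{C^{k+5}}$ for $i<\ell$. This is summable, and Lemma \ref{lem:letters} bounds the term $i=\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\|f\|_{C^{k+5}}\le1$, and suppose first that $\ell\le h^{-2}$. Iterate the identity
\[
P_{\ell,0}=G_{\ell,0}+\sum_{i=1}^\ell P_{\ell,i}(P_i-\bar P_i)G_{i-1,0}
\]
$p_*$ times, and split each $P_i-\bar P_i$ into letters. Then $P_{\ell,0}f-G_{\ell,0}f$ is the sum of the terms
\begin{equation}\label{eq:dyson}
G_{\ell,i_p}E_{i_p}^{(q_p)}G_{i_p-1,i_{p-1}}\cdots E_{i_1}^{(q_1)}G_{i_1-1,0}f,\qquad i_1<\dots<i_p,\quad p\le p_*,
\end{equation}
except that for $p=p_*$ the leftmost factor is $P_{\ell,i_p}$, which is a contraction of $L^\infty$. Truncating the inner operators $G_{j,i}$ turns the middle of \eqref{eq:dyson} into a word. By Lemmas \ref{lem:pop}(b) and \ref{lem:letters}, the total change is at most $n^{Cp_*}e^{-c\Lambda}\le n^{-10}$.

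Now apply \eqref{eq:point}. The sum of $(h/r_a)^2$ over the length of an inner gap is at most $C\log n$. The sum of $h^2/r'$ over the length of the leftmost gap is bounded. Therefore the terms with $p<p_*$ letters and degree $q\ge p$ contribute at most $\Lambda^{Cq}\delta_q(1)$. If $C_0$ is large, then $\Lambda^C\delta\le1/e$, and the terms with $p=p_*$ contribute at most $2h^{-1}e^{-p_*}\le n^{-8}$.

Let $T_q$ denote the part of $P_{\ell,0}f$ which is homogeneous of degree $q$ in $\xi$. Since $\delta^4\ge n^{-2}$, we have shown, with Lemma \ref{lem:linear}, that
\begin{equation}\label{eq:expansion}
\begin{gathered}
\|T_1\|_\infty\lesssim\eta h,\qquad\|T_2\|_\infty\lesssim\eta^2,\qquad\|T_3\|_\infty\lesssim\delta^3,\\
\|P_{\ell,0}f-G_{\ell,0}f-T_1-T_2-T_3\|_\infty\lesssim\delta^4 .
\end{gathered}
\end{equation}
Since $\Lambda^C\eta h\le h^2+\Lambda^{2C}\eta^2$, this and \eqref{eq:cut} give
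\begin{equation}\label{eq:block}
\max_X|\PP^{(\ell)}f-G_{\ell,0}f|\le C\eps+\Lambda^C\cR .
\end{equation}
For general $\ell$, divide time into blocks of $\lfloor h^{-2}\rfloor$ steps and telescope over the blocks, keeping the matrices on the left. The matrices are contractions, and the difference over one block annihilates constants. By Lemma \ref{lem:pop}(c) the contributions of the blocks decay geometrically. Hence \eqref{eq:block} holds for all $\ell$.

Finally, let $U_i=e^{\eps\Delta_i}$. In the smooth case, let $U_i$ instead be the solution operator over the $i$th time step. Comparing the solution with $\psi+\tau\Delta_i\psi$, $0\le\tau\le\eps$, by the maximum principle gives $\|(U_i-I-\eps\Delta_i)\psi\|_\infty\le C\eps^2\|\psi\|_{C^4}$. By Lemma \ref{lem:pop}(a) and (c),
\[
\|G_{\ell,0}f-U_\ell\cdots U_1f\|_\infty\le\sum_{i=1}^\ell\|(\bar P_i-U_i)G_{i-1,0}f\|_\infty\le C\eps^2\sum_{i\ge0}e^{-ci\eps}\le C\eps .
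\]
Stopping the last step at time $t$ costs a further $\bigo(\eps)$.
\end{proof}

\section{An example}\label{sec:example}
Let $\M=(\R/2\pi\Z)^k$ with the uniform measure. For $\beta>0$ let $\iota^\beta(x)=\beta^{-1/2}(e^{\ii x^1},\ldots,e^{\ii x^k})$, whose Laplace--Beltrami operator is $\beta\Delta$. Take $f(x)=e^{\ii x^1}$ and $\ell=2\lfloor1/(2\eps)\rfloor$. Let $\mathrm{Err}$ be the left side of \eqref{eq:main} after $\ell-1$ steps.

\begin{thm}\label{thm:lower}
There are $\beta_*,C,n_0$, depending only on $k$, with the following property. If $n\ge n_0$ and $\eps+\cR\le(\log n)^{-C}$, then at least one of the sequences
\[
(\iota^1,\iota^1,\ldots),\qquad(\iota^2,\iota^2,\ldots),\qquad(\iota^1,\iota^{\beta_*},\iota^1,\iota^{\beta_*},\ldots)
\]
satisfies $(\mathbb E\,\mathrm{Err}^2)^{1/2}\ge(\log n)^{-C}(\eps+\cR)$.
\end{thm}

\begin{proof}
\emph{Step 1: reduction to a cubic polynomial.} Put $f_j=U_j\cdots U_1f$ with $U_i=e^{\eps\Delta_i}$. Define $\cS_0=\ip{\bar f}{G_{\ell,0}f-f_\ell}$, $\cS_q=\ip{\bar f}{T_q}$, and $\cS=\cS_0+\dots+\cS_3$. We have
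\[
P_{\ell,0}f-f_\ell=P_\ell(P_{\ell-1,0}f-f_{\ell-1})+(P_\ell-U_\ell)f_{\ell-1}.
\]
Since $P_\ell$ averages over $X$, the first term is at most $\mathrm{Err}+Ch^4$ on the event of Section \ref{sec:main}. The pairing of the second with $\bar f$ is $\lesssim h^2\delta+h^4$, by Lemmas \ref{lem:words} and \ref{lem:pop}(a). Off the event, $|\cS_q|\le n^C$. Write $\|\cdot\|_2$ for the root mean square. Then \eqref{eq:expansion} gives
\begin{equation}\label{eq:reduce}
\|\mathrm{Err}\|_2\ge\|\cS\|_2-\Lambda^{C_1}(\delta^4+h^2\delta+h^4),\qquad\|\cS_3\|_2\le\Lambda^{C_1}\delta^3 .
\end{equation}

Take $\iota_0=\iota^1$ and normalize $K\mu=1$. Then $K$ is convolution with an even function, and it multiplies $e_u(x)=e^{\ii u\cdot x/h}$ by a real number $\kappa(u)$. The function $\kappa$ is defined on all of $\R^k$, and tends to $e^{-\beta|u|^2}$ in the Schwartz space as $h\to0$. Write $\xi=\sum\hat\xi_ue_u$ over $u\in h\Z^k\setminus\{0\}$, so that $\mathbb E\hat\xi_u\hat\xi_{-u}=1/n$. Only frequencies with sum zero contribute to $\cS_q$. In particular $\cS_1=0$.

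\emph{Step 2: the constant sequences.} Let $v=(h,0,\ldots,0)$ and $\lambda=\kappa(v)$. Up to a negligible error, $\lambda$ is the mean of $\cos x$ for the weight $\exp(\cos x/2\beta\eps)$. Laplace's method gives $\log\lambda=-\beta\eps-\beta^2\eps^2+\bigo(\eps^3)$. Thus $\cS_0=-(\beta^2e^{-\beta}+o(1))\eps$.

With $\zeta=\xi-K\xi$ and $\zeta_2=-\zeta K\xi$, the first two letters are
\[
E^{(1)}\psi=K(\psi\zeta)-K\psi\,K\zeta,\qquad E^{(2)}\psi=K(\psi\zeta_2)-K\psi\,K\zeta_2-K\zeta\,E^{(1)}\psi .
\]
The constant part of $\zeta_2$ cancels. Abbreviating $\kappa=\kappa(u)$ and $\kappa'=\kappa(u+v)$, we obtain
\[
n\,\mathbb E\cS_2=\sum_u(1-\kappa)^2(\kappa'-\kappa\lambda)\Big[-\ell\lambda^{\ell-1}\kappa+(\lambda-\kappa\kappa')\sum_{j=0}^{\ell-2}(\ell-1-j)\lambda^{\ell-2-j}(\kappa')^j\Big].
\]
Put $y=\kappa'/\lambda-\kappa$. Then $|y|\le C_mh|u|(1+|u|)^{-m}$ for every $m$, and $1-\kappa\asymp\min(|u|^2,1)$. The terms with $|u|\le Ch$ sum to $\bigo(h^4)$. For the others, $|y|\le(1-\kappa)/2$ and the inner sum equals
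\[
\frac{\ell\lambda^{\ell-1}}{\lambda-\kappa'}-\frac{\lambda^\ell-(\kappa')^\ell}{(\lambda-\kappa')^2},\qquad\text{where }\lambda-\kappa'=\lambda(1-\kappa-y).
\]
The second fraction contributes $\bigo(\sum_u|y|)=\bigo(h^{1-k})$. What remains is
\[
\ell\lambda^\ell\sum_u\frac{(1-\kappa)^3y}{1-\kappa-y}=\ell\lambda^\ell\sum_u\big[(1-\kappa)^2y+(1-\kappa)y^2+\bigo(|y|^3)\big].
\]
The even part of $y/h^2$ tends to $2\beta^2u_1^2e^{-\beta|u|^2}$, and $y/h$ tends to $-2\beta u_1e^{-\beta|u|^2}$, both with uniform rapid decay. Passing from Riemann sums to integrals gives
\[
\cS_0+\mathbb E\cS_2=\beta^2e^{-\beta}\big(c_k\beta^{-1-k/2}\eta^2-\eps\big)+o(\eps+\eta^2),\qquad
c_k=\int_{\R^k}2u_1^2e^{-|u|^2}(1-e^{-2|u|^2})\,du>0 .
\]
The two terms cannot cancel for both $\beta=1$ and $\beta=2$. So for one of these values,
\begin{equation}\label{eq:low1}
\|\cS\|_2\ge c(\eps+\eta^2)-\Lambda^{C_1}\delta^3 .
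\end{equation}

\emph{Step 3: the alternating sequence for $k=1$.} Alternate $\iota^1$ and $\iota^\beta$. Let $\Pi_q$ be the symmetric $q$-linear term in $\xi$ of $P_2P_1$, and define its symbol by
\[
\Pi_q[e_{u_1},\ldots,e_{u_q}]e_v=\pi_q(u_1,\ldots,u_q;v)\,e_{v+u_1+\dots+u_q}.
\]
This symbol is a polynomial in the values of the two multipliers at sums of some of $u_1,\ldots,u_q,v$. It converges smoothly as $h\to0$, and it vanishes at $v=0$ if $q\ge1$. Below, $\pi_q$ denotes the limit and $\dot\pi_q=\partial_v\pi_q|_{v=0}$.

Write $\cS_3=\sum_{u_1+u_2+u_3=0}m_h(u)\hat\xi_{u_1}\hat\xi_{u_2}\hat\xi_{u_3}$ with $m_h$ symmetric. On compact sets where all $u_j\ne0$, every intermediate frequency in the expansion of $(P_2P_1)^{\ell/2}e_h$ stays away from zero. The sums over the gaps therefore converge geometrically. The first perturbation contributes $h(\dot\pi_q+o(1))$, and there are $(1+o(1))/(2h^2)$ positions for it. Hence $hm_h$ converges uniformly on such sets to $\frac12e^{-(1+\beta)/2}$ times the symmetrization of
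\begin{equation}\label{eq:current}
\dot\pi_3(u_1,u_2,u_3)+\frac{\pi_2(u_2,u_3;u_1)\dot\pi_1(u_1)}{1-\pi_0(u_1)}
+\frac{\pi_1(u_3;-u_3)}{1-\pi_0(u_3)}\Big(\dot\pi_2(u_1,u_2)+\frac{\pi_1(u_2;u_1)\dot\pi_1(u_1)}{1-\pi_0(u_1)}\Big).
\end{equation}

Now let $\beta\to\infty$, and use the variable $x/h$. The symbols $\pi_q$ stay bounded. In $\dot\pi_q$, every term containing the second multiplier at a nonzero frequency tends to zero. Discarding these terms amounts to replacing $P_2(e_v\varphi)$ by $e^{-\beta v^2}e_v\langle\nu\varphi\rangle$, where $\nu=1+\xi$ and $\langle\cdot\rangle$ is the zero frequency coefficient. Thus $\dot\pi_1,\dot\pi_2\to0$, and $\dot\pi_3$ tends to $\ii$ times the cubic symbol of $\langle\nu\,(P_1\mathrm{id}-\mathrm{id})\rangle$.

For the kernel $K$ with multiplier $e^{-u^2}$ we have $P_1\mathrm{id}-\mathrm{id}=2(\log K(\nu/K\nu))'$. The quadratic part of the logarithm is $-K(\zeta K\xi)-\frac12(K\zeta)^2$. After an integration by parts, the cubic part in question is
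\[
\big\langle2\zeta\,K\xi\,K\xi'+\xi'(K\zeta)^2\big\rangle .
\]
Its symmetric symbol at $(1,1,-2)$ is
\[
\tfrac{2\ii}3\,\kappa^3(2-\kappa-\kappa^3-\kappa^6+\kappa^7)\ne0,\qquad\kappa=e^{-1}.
\]
Fix $\beta_*$ so large that the symmetrization of \eqref{eq:current} is nonzero at this point. Then $|m_h|\ge c/h$ at no fewer than $ch^{-2}$ frequencies.

We have $\cS_3=n^{-3}\sum_{i,j,l}F(x_i,x_j,x_l)$, where $F$ is symmetric, has mean zero in each variable, and satisfies $\|F\|_{L^2}^2=\sum|m_h|^2\ge ch^{-4}$. The terms indexed by different three element sets are orthogonal to one another, and to every function of at most two sample points. Consequently
\begin{equation}\label{eq:low2}
\|\cS\|_2\ge cn^{-3/2}h^{-2}=c\delta^3 .
\end{equation}

\emph{Step 4: conclusion.} For large $C$, the hypothesis makes $h$ and $\delta$ smaller than any prescribed power of $1/\Lambda$. If $\Lambda^{C_1+1}\delta^3\le\eps+\eta^2$, as is always the case for $k\ge2$, use \eqref{eq:low1}. Otherwise use \eqref{eq:low2}. In either case $\|\cS\|_2\ge c\Lambda^{-C_1-1}(\eps+\cR)$, and the error term in \eqref{eq:reduce} is negligible in comparison.
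\end{proof}

\begin{rmk*}
On the circle take $\eps=n^{-3/2}(\log n)^{C+1}$. A point then has more than $n^{1/4}$ neighbors, and yet the error of the alternating product is at least a negative power of $\log n$. Thus the restriction to $k\ge2$ in our statement about the connectivity threshold is not an artifact of the proof.
\end{rmk*}

\section{Continuous time coupled diffusion distance}\label{sec:distance}
The time coupled diffusion distance of \cite{MH} is given by
\[
D^{(\ell)}(x,x')^2=\sum_{y\in X}\frac{(\PP^{(\ell)}(x,y)-\PP^{(\ell)}(x',y))^2}{\boldsymbol\pi(y)},
\]
where $\boldsymbol\pi$ is the stationary distribution of $\PP^{(\ell)}$. It involves individual matrix entries, which are not controlled by estimates for smooth functions.

Consider the smooth case. For $\sigma<\tau$, the kernel $Z(x,\tau;y,\sigma)$ is smooth and positive, and it solves the conjugate heat equation in $(y,\sigma)$; see \cite{G} and \cite[Chapter 24]{Ch}. Define $z_t$ by $z_t(x,y)\,\mu(dy)=Z(x,t;y,0)\,dV_{g(0)}(y)$. Let $\varpi_t\mu$ be the invariant probability measure of this Markov kernel.

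\begin{thm}\label{thm:kernel}
Fix $t_0>0$, and put $\mathcal E=C\eps+(\log n)^C\cR^{1/2}$, where $C$ and $n_0$ depend also on $g(\cdot)$ and $t_0$. Suppose that $n\ge n_0$ and $\mathcal E\le1$. With the probability of Theorem \ref{thm:main}, for all $t=\ell\eps\in[t_0,T]$ and all $x,x'\in X$,
\[
|n\PP^{(\ell)}(x,x')-z_t(x,x')|\le\mathcal E,\qquad
\Big|D^{(\ell)}(x,x')^2-\int_\M\frac{(z_t(x,y)-z_t(x',y))^2}{\varpi_t(y)}\,\mu(dy)\Big|\le\mathcal E .
\]
\end{thm}

For $\eps=n^{-2/(k+4)}$, the error is $n^{-2/(k+4)}$ up to logarithms.

\begin{proof}
Let $\ell_0=\lfloor\min(t_0,1)/\eps\rfloor$. Call $\psi$ a \emph{$b$-bump} if it is supported in $B(x',\Lambda^2b)$ and $|\nabla^m\psi|\le b^{-k-m}$ for $0\le m\le s$. Up to the cutoff error, $n\PP^{(\ell_0)}(\cdot,x')$ equals $P_{\ell_0,1}\psi_0$, where
\[
\psi_0=\frac{K_1(\cdot,x')}{K_1(\mu_n/K_1\mu_n)\;K_1\mu_n(x')}.
\]
By the proof of Lemma \ref{lem:letters}, $\Lambda^{-C}\psi_0$ is an $h$-bump and $\|\psi_0-\bar P_1(\cdot,x')\|_{L^1}\lesssim\eta$. Hence $|G_{\ell_0,1}\psi_0-G_{\ell_0,0}(\cdot,x')|\lesssim\eta$.

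Expand $P_{\ell_0,1}\psi_0$ as in \eqref{eq:dyson}, now truncating all propagators. If the rightmost propagator has scale $b$, it turns $\psi_0$ into $\Lambda^C$ times a $b$-bump. Reading from right to left, cut the term after each propagator whose scale exceeds all previous scales. A piece between two cuts has the form $GW$, where $G$ has scale $a>b$, $r(W)\le b$, and the input $\psi$ is a multiple of a $b$-bump. Let $\phi$ be $\nabla_x^mG(x,\cdot)$, cut off outside $B(x',3\Lambda^2b)$. Then $[\phi]_b\lesssim a^{-k-m}b^{k-1}$, while a $b$-bump has $|\psi|_b\le Cb^{-k-1}$. The total range of the factors applied so far is at most $\Lambda^2a$. Thus the piece produces an $a$-bump, multiplied by a factor $\lesssim b^{-2}N_b(W)$.

If $p<p_*$, the largest scale is at least $cp_*^{-1/2}$, so the last bump has $C^s$ norm $\lesssim1$. Any remaining factors are estimated by \eqref{eq:point}. By Lemma \ref{lem:words}, the term is at most $\Lambda^{Cp}\delta_q(1)\prod(h/r_a)^2$, the product running over all $p+1$ propagators except a largest one. The length of that gap is determined by the others. Summing as before gives a total $\lesssim\eta+\delta^3$. For $p=p_*$ we lose at most $Ch^{-k-s}\le Cn^3$ in the last bump and $h^{-4}\le n^4$ in two more summations, which the factor $e^{-p_*}$ absorbs. Therefore
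\[
|n\PP^{(\ell_0)}(x,x')-G_{\ell_0,0}(x,x')|\le C\eps+\Lambda^C\cR^{1/2}.
\]

Next let $\phi_i\mu=Z(x,\ell_0\eps;\cdot,i\eps)\,dV_{g(i\eps)}$. As $i$ runs from $0$ to $\ell_0$, the pairing $\ip{\phi_i}{G_{i,0}(\cdot,x')}$ runs from $z_{\ell_0\eps}(x,x')$ to $G_{\ell_0,0}(x,x')$. Its increments $\ip{\phi_i}{(\bar P_i-U_i)G_{i-1,0}(\cdot,x')}$ are $\bigo(\eps^2)$. For $i>\ell_0/2$ this holds because $G_{i-1,0}(\cdot,x')$ is bounded in $C^4$. For $i\le\ell_0/2$, this kernel has bounded mass, and both $\bar P_i^*\phi_i$ and $U_i^*\phi_i=\phi_{i-1}$ equal $\phi_i+\eps\Delta_i^*\phi_i+\bigo(\eps^2)$. This proves the first estimate for $\ell_0$. For larger $\ell$, apply the remaining matrices, and use Theorem \ref{thm:main} for the shifted sequence with $f=z_{\ell_0\eps}(\cdot,x')$.

Finally, Theorem \ref{thm:main} and stationarity give $|\boldsymbol\pi(f-T_Z^{(t)}f)|\le\mathcal E\|f\|_{C^{k+5}}$. Apply this to $(T_Z^{(t)})^jf-\ip{\varpi_t}f$, which decays geometrically in $C^{k+5}$ because $z_t$ is smooth and bounded below. Summing over $j$ gives $|\boldsymbol\pi(f)-\ip{\varpi_t}f|\le C\mathcal E\|f\|_{C^{k+5}}$. Hence, for $y\in X$,
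\[
n\boldsymbol\pi(y)=\boldsymbol\pi(z_t(\cdot,y))+\bigo(\mathcal E)=\varpi_t(y)+\bigo(\mathcal E).
\]
Since $\varpi_t\ge c$, the quantity $D^{(\ell)}(x,x')^2$ is within $\bigo(\mathcal E)$ of the stated integral with $\mu_n$ in place of $\mu$, once $\mathcal E$ is small. Apply \eqref{eq:noise} and enlarge $C$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have determined, up to logarithms, the worst case error of a product of density normalized diffusion operators. In dimension at least two, arbitrary changes of the metric cost no more than a fixed metric does. On curves they create a drift of third order in the sampling noise, which restricts the bandwidth but leaves the best rate unchanged.

Several questions remain. We have not optimized the powers of $\log n$ or the smoothness required in space, and we have not treated boundaries. The lower bound concerns this particular product and is not a minimax statement. Finally, Theorem \ref{thm:main} applies to algorithms which choose each embedding from the data only as long as the embeddings stay in a bounded family, and this must be checked for each algorithm.

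\appendix

\section{Estimates for the population operators}\label{app:pop}
We prove Lemma \ref{lem:pop}. Part (a) is the expansion of \cite{CL}. Part (b) uses Levi's parametrix method, which was applied to Markov chains in \cite{KM}. Call a function of $(x,w)$ \emph{regular} if each of its derivatives is $\bigo(e^{-c|w|^2})$, uniformly in all other parameters.

\begin{proof}[Proof of (a)]
Work in a chart. Apart from the cutoff, whose effect is smaller than every power of $h$, the function $h^kK(x,x+hw)$ is smooth in $(x,w,h)$ and invariant under $(w,h)\mapsto(-w,-h)$. At $h=0$ it equals $e^{-g_x(w,w)/4}$. Its Taylor coefficients in $h$ are therefore alternately even and odd in $w$, and the coefficients and remainders are regular. In particular $K\mu=(4\pi)^{k/2}(\det g)^{-1/2}+\bigo(h^2)$ and $J1=1+\bigo(h^2)$ in every $C^m$.

It follows that each of the three operators has the form $\int\alpha(x,w)\psi(x+hw)\,dw$, where $\alpha$ has an expansion with the same parities and
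\begin{equation}\label{eq:onestep}
\alpha(x,w)=\gamma_{2g(x)^{-1}}(w)+h\,\alpha_1(x,w),\qquad\alpha_1\text{ regular}.
\end{equation}
Thus $\int\alpha\,dw=1+\bigo(h^2)$ and $\int w\alpha\,dw=\bigo(h)$ in every $C^m$. Taylor's formula with integral remainder gives the first two estimates. At fourth order it gives $\bar P\psi=\psi+h^2L\psi+\bigo(h^4\|\psi\|_{C^4})$ for a second order operator $L$, and the same for $\bar P^*$ with $L^*$. The operator $L$ annihilates constants and has the principal part of $\Delta_g$. It is symmetric for $dV_g$, because $\bar P$ is symmetric for $(J1/K\mu)\mu$. Hence $L=\Delta_g$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix finitely many smooth vector fields $V$ which span every tangent space. Let $\|A\|_{(r)}$ be the maximum of $\sup r^ke^{\dist(x,y)/r}|A'(x,y)|$ over all $A'$ obtained from $A$ by at most $m$ of the operations
\[
A\mapsto rVA,\qquad A\mapsto rAV,\qquad A\mapsto[V,A].
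\]
A bound for $\|G\|_{(r)}$ gives the derivative estimate in (b). It also gives boundedness on $C^m$, by commuting vector fields through $G$. We claim that
\begin{equation}\label{eq:compose}
\|AB\|_{(r)}\le C\|A\|_{(r_1)}\|B\|_{(r_2)},\qquad r^2=r_1^2+r_2^2\le1 .
\end{equation}
Suppose $r_1\ge r_2$; the other case is symmetric. The identities $[V,AB]=[V,A]B+A[V,B]$ and $ABV=VAB-[V,AB]$ reduce the claim to $m=0$. That case follows from the triangle inequality, since $r_1\ge r/\sqrt2$ and $1/r_2-1/r\ge(1-2^{-1/2})/r_2$.

Take a partition of unity $(\varphi)$ subordinate to the balls $B_3$, and cutoffs $\tilde\varphi$ equal to $1$ on $B_4$ and supported in $B_5$. For any one given chart we may arrange that $\varphi=1$ on $B_2$. With $r$ and $\theta$ as in the statement, put
\[
\Gamma_{j,i}(x,y)=\sum_{\text{charts}}\tilde\varphi(x)\,\gamma_{r^2\theta(y)}(x-y)\,\varphi(y),\qquad\Gamma_{i,i}=I,\qquad R_{j,i}=\bar P_j\Gamma_{j-1,i}-\Gamma_{j,i}.
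\]
A kernel $r^{-k}\alpha(y,(x-y)/r)$, supported in a chart and with $\alpha$ regular, has bounded norm, since the three operations preserve this form. Thus $\|\Gamma_{j,i}\|_{(r)}\le C$. We show that
\begin{equation}\label{eq:defect}
\|R_{j,i}\|_{(r)}\le Ch^2/r .
\end{equation}
For $j=i+1$ this follows from \eqref{eq:onestep}. Let $j>i+1$. The commutator of $\bar P_j$ with $\tilde\varphi$ contributes only where $|x-y|\ge\rho/2$, and there it is $\bigo(h^2e^{-c/r^2})$ with all derivatives, by (a). Let $\Sigma(y)$ be the covariance in $\Gamma_{j-1,i}$. By the convolution rule for Gaussians, the remaining contribution of a chart is $\tilde\varphi(x)\varphi(y)$ times
\[
\int\Big[\gamma_{2g_j(x)^{-1}}(w)-\gamma_{2g_j(y)^{-1}}(w)+h\alpha_1(x,w)\Big]\gamma_{\Sigma(y)}(x-y+hw)\,dw .
\]
The difference of Gaussians is $\bigo(|x-y|)$ and has vanishing moments of orders zero and one. Also $\int\alpha_1\,dw=0$, because $\bar P_j1=1$. Expand the last factor in $hw$, to second order for the first part and to first order for the second. The two parts become $r(h/r)^2$ and $h(h/r)$ times kernels of the form $r^{-k}\alpha(y,(x-y)/r)$ with $\alpha$ regular. This proves \eqref{eq:defect}.

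Now
\begin{equation}\label{eq:levi}
G_{j,i}=\Gamma_{j,i}+\sum_{l=i+1}^jG_{j,l}R_{l,i}.
\end{equation}
Let $Y$ be the maximum of $e^{-\lambda r^2}\|G_{j,i}\|_{(r)}$ over all $i<j$ in a window of at most $h^{-2}$ steps. By \eqref{eq:compose} and \eqref{eq:defect},
\[
Y\le C+CY\sum_{l\ge1}hl^{-1/2}e^{-\lambda lh^2}\le C+C\lambda^{-1/2}Y .
\]
For a large constant $\lambda$ this gives $Y\le C$. Then \eqref{eq:levi} gives $\|G_{j,i}-\Gamma_{j,i}\|_{(r)}\le Cr$, which is the last assertion of (b).
\end{proof}

\begin{proof}[Proof of (c)]
By the Gaussian approximation in (b), if $r$ is comparable to a small fixed constant, then $G_{j,i}\ge c$ on a fixed neighborhood of the diagonal. Since $\M$ is compact and connected, a product of a bounded number of such operators has kernel bounded below everywhere. It therefore contracts the oscillation of a function by a fixed factor. Hence the oscillation of $G_{\ell,0}f$ is at most $Ce^{-c\ell\eps}\|f\|_\infty$. If $\ell\eps\ge1$, the derivative bound in (b) for the last $\lfloor h^{-2}\rfloor$ steps converts this into a bound in $C^m$. If $\ell\eps<1$, use boundedness on $C^m$.
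\end{proof}

\section{Uniform bound for the sampling noise}\label{app:noise}
We prove Lemma \ref{lem:noise}. Cover $\M$ with bounded overlap by $\bigo(h^{-k})$ coordinate cubes $Q$ of side $h$, with a subordinate partition of unity satisfying $|\nabla^m\chi_Q|\le Ch^{-m}$. On $Q$, expand $\chi_QF=\sum_{\omega\in\Z^k}c_{Q,\omega}e^{2\pi\ii\omega\cdot x/h}$. Integration by parts gives
\[
|c_{Q,\omega}|\le C(1+|\omega|)^{-k-1}h^{-k}\sum_{m\le s}h^m\|\nabla^mF\|_{L^1(Q)} .
\]
By Bernstein's inequality, for $\tau\ge1$ and except with probability $4e^{-\tau}$,
\[
\Big|\int_Qe^{2\pi\ii\omega\cdot x/h}\,d\xi\Big|\le C\Big(\sqrt{h^k\tau/n}+\tau/n\Big)\le C\tau\eta h^k .
\]
Take $\tau=\log^2n+|\omega|^{1/2}$. The exceptional probabilities sum to at most $Cne^{-\log^2n}$. Summing the products of the two bounds over $\omega$ and $Q$ gives \eqref{eq:noise}, with the constant $C\log^2n\le\Lambda$. \qed

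\begin{thebibliography}{99}
\bibitem{AV} S. Armstrong and R. Venkatraman, \emph{Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds}, arXiv:2312.08149.
\bibitem{BaK} R. Banisch and P. Koltai, \emph{Understanding the geometry of transport: diffusion maps for Lagrangian trajectory data unravel coherent sets}, arXiv:1603.04709.
\bibitem{BN} M. Belkin and P. Niyogi, \emph{Laplacian eigenmaps for dimensionality reduction and data representation}, Neural Comput. 15 (2003).
\bibitem{BK} J. Bricmont and A. Kupiainen, \emph{Random walks in asymmetric random environments}, Comm. Math. Phys. 142 (1991).
\bibitem{CW} X. Cheng and N. Wu, \emph{Learning manifold diffusion semigroups from graph transition matrices}, arXiv:2605.25383.
\bibitem{Ch} B. Chow et al., \emph{The Ricci Flow: Techniques and Applications, Part III}, Amer. Math. Soc., 2010.
\bibitem{CL} R. R. Coifman and S. Lafon, \emph{Diffusion maps}, Appl. Comput. Harmon. Anal. 21 (2006).
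\bibitem{DHZ} A. Dembo, R. Huang, and T. Zheng, \emph{Random walks among time increasing conductances: heat kernel estimates}, arXiv:1705.07534.
\bibitem{DWW} D. B. Dunson, H.-T. Wu, and N. Wu, \emph{Spectral convergence of graph Laplacian and heat kernel reconstruction in $L^\infty$ from random samples}, arXiv:1912.05680.
\bibitem{GLV} N. Garc\'ia Trillos, C. Li, and R. Venkatraman, \emph{Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds}, arXiv:2506.00171.
\bibitem{GH} M. Gerencs\'er and M. Hairer, \emph{A solution theory for quasilinear singular SPDEs}, Comm. Pure Appl. Math. 72 (2019).
\bibitem{G} C. M. Guenther, \emph{The fundamental solution on manifolds with time-dependent metrics}, J. Geom. Anal. 12 (2002).
\bibitem{HK} R. Huang and T. Kumagai, \emph{Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances}, arXiv:1506.02193.
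\bibitem{KM} V. Konakov and E. Mammen, \emph{Local limit theorems for transition densities of Markov chains converging to diffusions}, Probab. Theory Related Fields 117 (2000).
\bibitem{MH} N. F. Marshall and M. J. Hirn, \emph{Time coupled diffusion maps}, arXiv:1608.03628.
\bibitem{OW} F. Otto and H. Weber, \emph{Quasilinear SPDEs via rough paths}, Arch. Ration. Mech. Anal. 232 (2019).
\bibitem{R} P. Reimann, \emph{Brownian motors: noisy transport far from equilibrium}, Phys. Rep. 361 (2002).
\bibitem{S} A. Singer, \emph{From graph to manifold Laplacian: the convergence rate}, Appl. Comput. Harmon. Anal. 21 (2006).
\bibitem{SZ} A.-S. Sznitman and O. Zeitouni, \emph{An invariance principle for isotropic diffusions in random environment}, Invent. Math. 164 (2006).
\bibitem{TJZL} R. Tan, H. Jin, Y. Zang, and Z. Lin, \emph{Dynamic manifold learning}, arXiv:2612.33898.
\end{thebibliography}

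\end{document}
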